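\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\interior}{int}

\title{Local Means Control Local Covariances - \\ A Planar Rigidity Theorem for LINSCAN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LINSCAN represents each point of a dataset by the mean and covariance of its $k$ nearest neighbors, so that nearby points can be told apart by orientation. In this paper, we ask how much freedom the covariance has once the mean is known. In the plane it has very little. If two neighborhoods have radius at most $r$ and their means are $\delta$ apart, then their covariances differ by at most $4r\delta$. This holds for every point cloud and every $k$, and the constant $4$ is optimal. A matching argument also gives a sharp upper bound, in terms of $\delta$, on the Wasserstein distance between the neighborhoods themselves. As a result, the LINSCAN distance is bi-Lipschitz equivalent to the distance between local means, and there is an explicit scale below which two linear clusters cannot pass through one another. Finally, we show that this rigidity fails in $\RR^d$ for $d\geq 3$. It returns in H\"older form exactly when the data have dimension greater than $d-2$, and we find the optimal exponent.
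\end{abstract}

\section{Introduction}

Many methods for clustering intersecting structures attach a local covariance matrix to every data point \cite{goldberg,arias,gt,tinarrage}. The reasoning is that two structures may share a location without sharing a direction, so they should move apart once direction is recorded as an extra coordinate.

The LINSCAN algorithm of Dennehy, Zou, Semnani, Fialko and Cloninger \cite{linscan}, which was designed to find faults in planar maps of earthquake epicenters, makes two particular choices within this scheme. Its neighborhoods all contain the same number of points, and it records location by the mean of the neighborhood instead of the point itself. The resulting Gaussians are then clustered with OPTICS.

In this paper, we show that these two choices have an unexpected effect. In the plane they force the covariance to be a Lipschitz function of the mean, with no assumption on density, noise or sample size. Neither quantity has such regularity as a function of the original point.

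\subsection{Motivating Problem}

The LINSCAN distance $D$ satisfies
\begin{equation}\label{eq:lower}
D(P,Q)\geq \sqrt2\,\norm{\mu_P-\mu_Q},
\end{equation}
which is used in \cite{linscan} to discard distant pairs cheaply. For arbitrary Gaussians there is no converse, since two of them can have the same mean and perpendicular principal axes. Separating nearby clusters with perpendicular axes is the purpose of $D$. However, the Gaussians that the algorithm compares are not arbitrary, because they are cut from one point cloud. We therefore ask:
\begin{quote}
\emph{Can two nearest-neighbor sets of one point cloud have almost the same mean and very different covariances? Or does \eqref{eq:lower} have a converse on embedded data?}
\end{quote}

\subsection{Contributions}

\begin{enumerate}
\item We prove that in the plane the local covariance is Lipschitz in the local mean, with the optimal constant (Theorem \ref{thm:cov}). We also prove a sharp bound for the Wasserstein distance between the two neighborhoods (Theorem \ref{thm:match}).
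\item We deduce a converse to \eqref{eq:lower} that is optimal up to an absolute factor (Corollary \ref{cor:converse}), and a resolution limit for crossing clusters (Corollary \ref{cor:cross}).
\item We show that for $d\geq3$ there is no modulus of continuity for data of dimension $\gamma\le d-2$, while for $\gamma>d-2$ the optimal H\"older exponent is $(\gamma-d+2)/(\gamma-d+3)$ (Theorem \ref{thm:high}).
\end{enumerate}

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_2$ and $\norm{\cdot}_F$ for the spectral and Frobenius norms, and $\norm{z}_A=\sqrt{z^TAz}$. The ball $B_t(z)$ is closed, and $W_p$ is the Wasserstein-$p$ distance.

Let $X\subseteq\RR^d$ be finite and let $2\le k\le\#X$. The set $R^k(x)$ consists of the $k$ points of $X$ closest to $x$, including $x$ itself when $x\in X$, with ties broken arbitrarily. Let $r_x$ be the largest distance from $x$ to one of these points, and let $\nu_x$ be the uniform probability measure on them. With $\rho$ the counting measure on $X$,
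\begin{equation}\label{eq:nbhd}
\rho|_{\interior B_{r_x}(x)}\ \leq\ k\,\nu_x\ \leq\ \rho|_{B_{r_x}(x)}.
\end{equation}
Our upper bounds use nothing else. We therefore allow $\rho$ to be any locally finite Borel measure and $k$ any positive number, and we call a probability measure $\nu_x$ satisfying \eqref{eq:nbhd} with $r_x>0$ a \textbf{neighborhood} of $x$. This also covers weighted data and population limits. The mean and covariance of $\nu_x$ are $\mu_x$ and $\Sigma_x$. When we compare points $x\neq y$, always with the same $\rho$ and $k$, we set
\[
r:=\max\{r_x,r_y\},\qquad \delta:=\norm{\mu_x-\mu_y}.
\]

\section{Background: LINSCAN and Local Means}

\subsection{LINSCAN}

Given a symmetric dissimilarity on $X$ and parameters $\epsilon$ and $\mathrm{minPts}$, a \textbf{core point} is one with more than $\mathrm{minPts}$ points within $\epsilon$ of it. Join two core points when they are within $\epsilon$. We call the components of this graph the \textbf{clusters at level $\epsilon$}. DBSCAN computes them for one $\epsilon$ \cite{dbscan}, and OPTICS encodes them for all $\epsilon$ at once \cite{optics}.

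LINSCAN takes $k=\mathrm{eccPts}$ and sends $x$ to $P_x=\mathcal N(\mu_x,\hat\Sigma_x)$, where $\hat\Sigma_x=\Sigma_x/\norm{\Sigma_x}_2$. It then runs OPTICS with
\begin{align*}
D(P_x,P_y)&=\frac12\norm{\hat\Sigma_y^{-1/2}\hat\Sigma_x\hat\Sigma_y^{-1/2}-I}_F+\frac12\norm{\hat\Sigma_x^{-1/2}\hat\Sigma_y\hat\Sigma_x^{-1/2}-I}_F\\
&\qquad+\frac1{\sqrt2}\norm{\mu_x-\mu_y}_{\hat\Sigma_y^{-1}}+\frac1{\sqrt2}\norm{\mu_x-\mu_y}_{\hat\Sigma_x^{-1}}.
\end{align*}
We assume the covariances are invertible whenever $D$ appears. Inequality \eqref{eq:lower} follows from $\hat\Sigma_x,\hat\Sigma_y\preceq I$.

\subsection{Local Means}

The map $x\mapsto\mu_x$ is one step of nearest-neighbor mean shift. Away from ties, its values are the vertices of the order-$k$ Delaunay mosaic, and distinct neighborhoods give distinct vertices \cite{aurenhammer,schmitt,edelsbrunner}. In this qualitative sense it is classical that the mean determines the neighborhood.

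The theory of the distance to a measure \cite{dtm,witnessed,brecheteau} gives one quantitative statement. It rests on the inequality
\[
\norm{x-\mu_x}^2+\tr\Sigma_x\leq\norm{x-\mu_y}^2+\tr\Sigma_y,
\]
from which $|\tr\Sigma_x-\tr\Sigma_y|\leq(2r+\delta)\delta$ follows in every dimension. This is the closest earlier result that we know. It controls the total variance, but says nothing about orientation or eccentricity, which are the parts of the covariance that LINSCAN keeps.

\subsection{Related Work}

{\bf Local Covariance Methods:} Goldberg et al.\ \cite{goldberg} compare Gaussians fitted to nearest neighbors, and they subsample because these Gaussians tend to change gradually near an intersection. Theorem \ref{thm:cov} can be read as a worst-case version of that observation. Arias-Castro, Lerman and Zhang \cite{arias} prove clustering guarantees for fixed-radius covariances of samples near smooth surfaces. The stability theorems of \cite{ctf,tinarrage,gt} describe how local covariances respond to a perturbation of the dataset, using a smooth kernel or regularity of the measure. We instead compare two neighborhoods within one arbitrary dataset.

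{\bf Wasserstein and Gaussian Transforms:} These transforms \cite{wt,gt} strengthen mean shift by comparing whole neighborhoods, or Gaussians built from them. A Wasserstein distance always dominates the distance between means. Theorem \ref{thm:match} gives a reverse inequality for planar neighborhoods of equal mass, and we know of no earlier one. For the fixed-radius neighborhoods used in those papers no reverse inequality is possible (Section \ref{sec:examples}).

{\bf Interpolation on Triangles:} The gradient error of linear interpolation on a triangle is controlled by its circumradius \cite{kobayashi,kucera}, whereas sliver tetrahedra are a familiar obstruction in three dimensions. Identity \eqref{eq:identity} below is a form of this circumradius estimate for quadratics, and our three-dimensional counterexample is built on a sliver. What we add is that all the points exchanged between two neighborhoods can be treated with triangles on one common edge, and that they enter with weights of one sign.

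\section{New Result: Planar Rigidity}

\subsection{The Covariance}

Two neighborhoods can differ only on the \textbf{lunes}
\[
L_x:=B_{r_x}(x)\setminus\interior B_{r_y}(y),\qquad L_y:=B_{r_y}(y)\setminus\interior B_{r_x}(x).
\]
Let $u=(y-x)/\norm{y-x}$. Place the origin at the unique point of the line through $x$ and $y$ for which
\[
x=c_xu,\qquad y=c_yu,\qquad r_x^2-c_x^2=r_y^2-c_y^2=:\alpha,
\]
and write $s=s(z)=\ip{u}{z}$. Then $c_x<c_y$, and $\{s=0\}$ is the radical hyperplane of the two balls. Let $\sigma=\nu_y-\nu_x$, with positive and negative parts $\sigma_\pm$.

\begin{lemma}\label{lem:lunes}
The following hold in every dimension.
\begin{enumerate}
\item The measure $\sigma_-$ is concentrated on $L_x\subseteq\{s\le0\}$, and $\sigma_+$ on $L_y\subseteq\{s\geq0\}$. Hence $s\,d\sigma=|s|\,d|\sigma|$ is a nonnegative measure of mass $\ip{u}{\mu_y-\mu_x}\leq\delta$.
\item There is a measurable function $c:L_x\cup L_y\to[c_x,c_y]$ such that
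\[
\norm{z}^2=\alpha+2c(z)s(z),\qquad \norm{z-c(z)u}\leq r.
\]
\item If $\alpha<0$ and $\sigma\neq0$, then $\tr\Sigma_x$ and $\tr\Sigma_y$ are at most $2r\delta$.
\end{enumerate}
\end{lemma}

All proofs are in the appendix. The lemma shows that when $\delta$ is small, any substantial exchange of mass takes place near the intersection of the two spheres. In the plane this intersection has at most two points, and mass cannot pass from one to the other without moving the mean. Our main theorem makes this quantitative.

\begin{theorem}\label{thm:cov}
Any two neighborhoods in $\RR^2$ satisfy
\[
\norm{\Sigma_x-\Sigma_y}_2\leq 4r\,\norm{\mu_x-\mu_y}.
\]
The constant $4$ cannot be lowered, even for finite point clouds with $x,y\in X$.
\end{theorem}

The proof writes a quadratic function on the lunes as a constant plus a bounded multiple of $s$, and then integrates against $\sigma$.

\subsection{The Whole Neighborhood}

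The mean also controls the entire local distribution. In fact, one neighborhood can be moved onto the other so that every displacement makes progress in one common direction.

\begin{theorem}\label{thm:match}
Let $d=2$ and $\ell=r_x+r_y+\norm{x-y}$. There are a unit vector $e$ and a coupling of $\nu_x$ and $\nu_y$ under which almost every pair $(a,b)$ satisfies
\begin{equation}\label{eq:disc}
\norm{b-a}^2\leq\ell\,\ip{e}{b-a}.
\end{equation}
For a point cloud, the coupling can be taken to be a bijection $R^k(x)\to R^k(y)$ that fixes the common points. Consequently,
\[
\delta^2\leq W_2^2(\nu_x,\nu_y)\leq\ell\,\delta\leq\delta^2+4r\delta.
\]
For each $t\in(0,1)$ there is a sequence of point clouds with $\delta/\ell\to t$ and $W_2^2/(\ell\delta)\to1$.
\end{theorem}

The direction $e$ is a median of directions attached to the individual points. Note that Theorem \ref{thm:cov} is stronger than what follows by bounding second moments with a transport distance. In the extremal examples even $W_1$ has order $\sqrt{r\delta}$, so that route loses a square root.

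\subsection{Consequences for the Distance Measure}

\begin{corollary}\label{cor:converse}
Let $d=2$. Suppose that $\Sigma_x$ and $\Sigma_y$ have condition number at most $\kappa$, and that one of them has spectral norm at least $\lambda>0$. Then
\[
\sqrt2\,\delta\leq D(P_x,P_y)\leq\Lambda\,\delta,\qquad \Lambda:=\sqrt{2\kappa}+\frac{12\,\kappa\, r}{\lambda}.
\]
For all $\kappa>1$ and $\lambda\leq r^2/4$, the value of $\Lambda$ is optimal up to an absolute factor.
\end{corollary}

If the same bounds $r$, $\kappa$ and $\lambda$ hold throughout $X$, then LINSCAN is interleaved with DBSCAN on the local means. Every LINSCAN cluster at level $\epsilon$ lies in a cluster of means at level $\epsilon/\sqrt2$, and every cluster of means at level $\epsilon$ lies in a LINSCAN cluster at level $\Lambda\epsilon$. The covariance terms remain useful, since $\Lambda$ is large for thin clusters. Their effect is to stretch the plane of means, and they cannot stack two clusters over the same part of it. The next statement expresses this with no dependence on $\kappa$.

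\begin{corollary}\label{cor:cross}
Let $d=2$, $g>0$ and $\theta\in(0,\pi/2]$. Suppose that each neighborhood below has radius at most $r$, and that the eigenvalues of its covariance differ by at least $gr^2$.
\begin{enumerate}
\item If the principal axes at $x$ and $y$ make an angle of at least $\theta$, then $\norm{\mu_x-\mu_y}\geq\frac14 gr\sin\theta$.
\item Suppose that $D(P_x,P_{x'})\le\epsilon$ and $D(P_y,P_{y'})\leq\epsilon$, and that the segments $[\mu_x,\mu_{x'}]$ and $[\mu_y,\mu_{y'}]$ intersect. If the axes at $x$ and $x'$ make angles of at least $\theta$ with those at $y$ and $y'$, then $\epsilon\geq\frac12gr\sin\theta$.
\end{enumerate}
\end{corollary}

A thin, evenly filled segment of length $2r$ has $g\approx1/3$. Thus, below a level of about $r\sin\theta/6$, two chains of such neighborhoods cannot cross at angle $\theta$. At least one chain must be cut at the intersection or lose its shape there, however the points are arranged.

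\subsection{Behavior in Higher Dimensions}

For $d\geq3$ two spheres can meet in a $(d-2)$-sphere, and mass can be rearranged along it without moving the mean. What matters is whether the data can concentrate near such a set. Define
\[
\omega(t):=\sup_{z\in\RR^d}\,(\nu_x+\nu_y)(B_t(z)).
\]
We call the pair of neighborhoods \textbf{$(\gamma,M)$-regular} if $\omega(\tau r)\leq M\tau^\gamma$ for all $\tau\in(0,1]$. This is the usual Frostman condition for data of dimension at least $\gamma$.

\begin{theorem}\label{thm:high}
Let $d\geq3$ and $E:=\norm{\Sigma_x-\Sigma_y}_2+W_2^2(\nu_x,\nu_y)-\delta^2$. There are constants $C_d$ and $M_d$ with the following properties.
\begin{enumerate}
\item For any two neighborhoods and any $\tau\in(0,1]$,
\[
E\leq C_d\left(\frac{r\delta}{\tau}+r^2\tau^{2-d}\,\omega(\tau r)\right).
\]
\item If $d-2<\gamma\leq d$, then every $(\gamma,M)$-regular pair satisfies
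\[
E\leq C_d(1+M)\,r^2\left(\frac\delta r\right)^{p},\qquad p=\frac{\gamma-d+2}{\gamma-d+3}.
\]
For $M\geq M_d$ no larger exponent is possible, even for the covariance term alone.
\item If $0\le\gamma\leq d-2$, there are $(\gamma,M_d)$-regular pairs with $r$ fixed, $\delta\to0$ and $\norm{\Sigma_x-\Sigma_y}_2\geq r^2/5$.
\end{enumerate}
\end{theorem}

Part 1 involves only one scale, so it applies directly to finite point clouds. In $\RR^3$ the optimal exponent is $2/3$ for $\gamma=3$ and $1/2$ for $\gamma=2$. For $\gamma=1$, the dimension of a linear cluster, there is no modulus of continuity.

\section{Example Datasets}\label{sec:examples}

The following three datasets can be worked out exactly.

{\bf Crossing Lines:} Let $\rho$ be length measure on the two coordinate axes of $\RR^2$, and let $k=2$. For $x=(t,0)$ with $0<t\leq1$, the radius is $r=(1+t^2)/2$ and
\[
\mu_x=(rt,0),\qquad \Sigma_x=\diag\left(\frac{r^3}3+r(1-r)t^2,\ \frac{(1-r)^3}3\right).
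\]
For $y=(0,t)$ the coordinates are exchanged. At $t=1$ we have $\norm{\Sigma_x-\Sigma_y}_2=1/3$ and $r\delta=\sqrt2$, so the order $r\delta$ already occurs at an ordinary crossing. As $t\to0$ the means meet, and both covariances tend to $I/24$.

{\bf Neighborhoods of Fixed Radius:} Let $X=\{(0,0),(\pm1,0),(0,\pm2)\}$. The ball of radius $2.1$ about $(-1,0)$ contains the three horizontal points, and the one about $(0,0)$ contains all five. Both sets have mean zero, but their covariances are $\diag(2/3,0)$ and $\diag(2/5,8/5)$, with perpendicular principal axes. Rigidity therefore depends on fixing the number of neighbors.

{\bf Skew Lines:} In $\RR^3$, take $0<h<b\leq1/2$ and $k=10$. Let $X$ consist of the twelve points
\[
x=(0,0,-h),\quad(\pm1,0,-h),\qquad y=(0,0,h),\quad(0,\pm1,h),\qquad \pm be_1,\ \pm be_2,\ \pm be_3.
\]
Then $R^k(x)$ omits $(0,\pm1,h)$ and $R^k(y)$ omits $(\pm1,0,-h)$, so $r=1$ and $\delta=2h/5$. As $h\to0$,
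\[
\Sigma_x\to\tfrac15\diag(1+b^2,b^2,b^2),\qquad\Sigma_y\to\tfrac15\diag(b^2,1+b^2,b^2).
\]
The condition numbers stay bounded and $\delta\to0$, while the limit of $D(P_x,P_y)$ is at least $b^{-2}$. Hence \eqref{eq:lower} has no converse in three dimensions.

\section{Conclusion}

For planar data, the mean of a nearest-neighbor set determines its covariance at a Lipschitz rate and its distribution at a square-root rate, and both bounds are sharp. The LINSCAN embedding is therefore a bi-Lipschitz distortion of one mean shift step. In higher dimensions the covariance can carry independent information, and codimension two is the threshold at which it does. Our statements about clusters concern the hierarchy of levels that OPTICS encodes. We have not studied how the steepness rule used to extract clusters from that hierarchy responds to the distortion.

\begin{thebibliography}{99}

\bibitem{optics} M. Ankerst, M. M. Breunig, H.-P. Kriegel and J. Sander. OPTICS: Ordering points to identify the clustering structure. \emph{SIGMOD Record} 28, 1999.

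\bibitem{arias} E. Arias-Castro, G. Lerman and T. Zhang. Spectral clustering based on local PCA. \emph{J. Mach. Learn. Res.} 18, 2017.

\bibitem{aurenhammer} F. Aurenhammer. A new duality result concerning Voronoi diagrams. \emph{Discrete Comput. Geom.} 5, 1990.

\bibitem{brecheteau} C. Br\'echeteau and C. Levrard. The $k$-PDTM: a coreset for robust geometric inference. arXiv:1801.10346.

\bibitem{dtm} F. Chazal, D. Cohen-Steiner and Q. M\'erigot. Geometric inference for probability measures. \emph{Found. Comput. Math.} 11, 2011.

\bibitem{linscan} A. Dennehy, X. Zou, S. J. Semnani, Y. Fialko and A. Cloninger. LINSCAN - A linearity based clustering algorithm. arXiv:2406.17952.

\bibitem{ctf} D. H. D\'iaz Mart\'inez, F. M\'emoli and W. Mio. The shape of data and probability measures. arXiv:1509.04632.

\bibitem{edelsbrunner} H. Edelsbrunner and G. Osang. A simple algorithm for higher-order Delaunay mosaics and alpha shapes. arXiv:2011.03617.

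\bibitem{dbscan} M. Ester, H.-P. Kriegel, J. Sander and X. Xu. A density-based algorithm for discovering clusters in large spatial databases with noise. \emph{KDD}, 1996.

\bibitem{goldberg} A. Goldberg, X. Zhu, A. Singh, Z. Xu and R. Nowak. Multi-manifold semi-supervised learning. \emph{AISTATS}, 2009.

\bibitem{witnessed} L. Guibas, Q. M\'erigot and D. Morozov. Witnessed $k$-distance. arXiv:1102.4972.

\bibitem{gt} K. Jin, F. M\'emoli and Z. Wan. The Gaussian transform. arXiv:2006.11698.

\bibitem{kobayashi} K. Kobayashi and T. Tsuchiya. On the circumradius condition for piecewise linear triangular elements. arXiv:1308.2113.

\bibitem{kucera} V. Ku\v{c}era. Several notes on the circumradius condition. \emph{Appl. Math.} 61, 287--298, 2016.

\bibitem{wt} F. M\'emoli, Z. Smith and Z. Wan. The Wasserstein transform. \emph{ICML}, 2019.

\bibitem{schmitt} D. Schmitt and J.-C. Spehner. $k$-set polytopes and order-$k$ Delaunay diagrams. \emph{ISVD}, 2006.

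\bibitem{tinarrage} R. Tinarrage. Recovering the homology of immersed manifolds. arXiv:1912.03033.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:lunes}}

Outside $B_{r_x}(x)$ we have $\nu_x=0$, and on $\interior B_{r_y}(y)$ we have $k\nu_y=\rho\geq k\nu_x$. So $\sigma\geq0$ off $L_x$, and in the same way $\sigma\leq0$ off $L_y$. For real $c$, define
\[
f_c(z):=\norm z^2-2cs(z)-\alpha=\norm{z-cu}^2-(\alpha+c^2).
\]
Then $f_{c_x}\leq0\leq f_{c_y}$ on $L_x$, and $f_{c_y}\le0\le f_{c_x}$ on $L_y$. Since $f_{c_x}-f_{c_y}=2(c_y-c_x)s$, we get $s\leq0$ on $L_x$ and $s\geq0$ on $L_y$. This proves part 1.

For $z$ in either lune, the affine function $c\mapsto f_c(z)$ has a zero $c(z)\in[c_x,c_y]$. It equals $(\norm z^2-\alpha)/(2s)$ when $s\neq0$, and we take $c(z)=c_x$ when $s=0$. Moreover,
\[
\norm{z-c(z)u}^2=\alpha+c(z)^2\leq\alpha+\max\{c_x^2,c_y^2\}=r^2,
\]
which proves part 2.

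If $\alpha<0$, then $f_c>0$ on $\{s=0\}$, so neither ball meets this hyperplane. If also $\sigma\neq0$, then both lunes are nonempty, because $\sigma$ has total mass zero. The balls therefore lie on opposite sides of the hyperplane. Since $\mu_y\in B_{r_y}(y)$, we have $r_x<\norm{\mu_y-x}\leq\norm{\mu_x-x}+\delta$. Hence
\[
\tr\Sigma_x\leq r_x^2-\norm{\mu_x-x}^2\leq2r_x\left(r_x-\norm{\mu_x-x}\right)\leq2r\delta,
\]
and the same argument applies to $y$. \qed

\section{Proof of the Covariance Bound}

We prove the inequality in Theorem \ref{thm:cov}. Its sharpness is shown in Appendix \ref{app:sharp}.

We may assume $\sigma\ne0$. If $\alpha<0$, both covariances lie between $0$ and $2r\delta I$ by Lemma \ref{lem:lunes}, and we are done. So let $\alpha\geq0$, which gives $|c_x|,|c_y|\leq r$. Since the roles of $x$ and $y$ can be exchanged, it suffices to show that
\[
v^T(\Sigma_y-\Sigma_x)v\leq4r\delta
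\]
for every unit vector $v$. Put $\Delta=\mu_y-\mu_x$ and $\bar\mu=(\mu_x+\mu_y)/2$, and choose the sign of $v$ so that $\ip v\Delta\geq0$. We have
\begin{equation}\label{eq:vardiff}
v^T(\Sigma_y-\Sigma_x)v=\int\ip vz^2\,d\sigma(z)-2\ip v{\bar\mu}\ip v\Delta.
\end{equation}

Use coordinates $z=(s,t)$ with $u=(1,0)$. Write $v=(\cos\phi,\sin\phi)$ and $\tilde v=(\cos2\phi,\sin2\phi)$. On the lunes $t^2=\alpha+2cs-s^2$, where $c=c(z)$. Substituting this for $t^2$,
\begin{align}
\ip vz^2&=\alpha\sin^2\phi+s\left(s\cos2\phi+t\sin2\phi+2c\sin^2\phi\right)\notag\\
&=\alpha\sin^2\phi+s\left(\ip{\tilde v}{z-cu}+c\right).\label{eq:identity}
\end{align}
The constant term integrates to zero against $\sigma$. The measure $s\,d\sigma$ is nonnegative with mass $\ip u\Delta$, and $\norm{z-cu}\le r$. Therefore
\[
\int\ip vz^2\,d\sigma\leq r\delta+\bar c\,\ip u\Delta\qquad\text{for some }\bar c\in[c_x,c_y].
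\]
Next, $u=2\ip vu v-\tilde v$ and $|\bar c|\le r$, so
\[
\bar c\,\ip u\Delta=2\ip v{\bar cu}\ip v\Delta-\bar c\,\ip{\tilde v}\Delta\leq2\ip v{\bar cu}\ip v\Delta+r\delta.
\]
Combining these with \eqref{eq:vardiff},
\begin{equation}\label{eq:almost}
v^T(\Sigma_y-\Sigma_x)v\leq2r\delta+2\ip v{\bar cu-\bar\mu}\ip v\Delta.
\end{equation}

The point $\bar cu$ lies on the segment $[x,y]$, and
\[
\ip v{x-\bar\mu}=\ip v{x-\mu_x}-\tfrac12\ip v\Delta\leq r.
\]
If also $\ip v{y-\bar\mu}\leq r$, then the right side of \eqref{eq:almost} is at most $4r\delta$. Otherwise the number $q=\ip v{y-\mu_y}\in[-r,r]$ satisfies $q+\frac12\ip v\Delta>r$, and we can estimate directly:
\[
v^T(\Sigma_y-\Sigma_x)v\leq v^T\Sigma_yv=\int\ip v{z-y}^2\,d\nu_y-q^2\leq r^2-q^2\leq2r(r-q)\leq r\delta.
\]
This completes the proof. \qed

\section{Proof of the Matching Theorem}

We prove Theorem \ref{thm:match}, again leaving sharpness to Appendix \ref{app:sharp}. For $a\in L_x$ and $b\in L_y$, let $J(a,b)$ be the set of unit vectors $e$ that satisfy \eqref{eq:disc}, and let
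\[
e^-_a=\frac{y-a}{\norm{y-a}},\qquad e^+_b=\frac{b-x}{\norm{b-x}}.
\]

First, we claim that $J(a,b)$ contains both $e^-_a$ and $e^+_b$. Put $R=(\norm{y-a}+r_y)/2$, so that $r_y\le R\le\ell/2$. The point $a+Re^-_a$ is at distance $R-r_y$ from $y$, and hence $B_{r_y}(y)\subseteq B_R(a+Re^-_a)$. As $b$ lies in the first ball,
\[
\norm{b-a}^2\leq2R\,\ip{e^-_a}{b-a}\leq\ell\,\ip{e^-_a}{b-a}.
\]
Exchanging $(a,x)$ with $(b,y)$ gives the claim for $e^+_b$.

Next, describe unit vectors by their angle from $u$, taken in $(-\pi,\pi]$, and let $\theta^-_a$ and $\theta^+_b$ be the angles of $e^-_a$ and $e^+_b$. If $a\neq b$, then $J(a,b)$ is an arc, and it omits $-u$ because $\ip u{b-a}\geq0$ by Lemma \ref{lem:lunes}. It is therefore an interval of angles. If $a=b$, it is the whole circle. In both cases,
\begin{equation}\label{eq:between}
J(a,b)\text{ contains every angle between }\theta^-_a\text{ and }\theta^+_b.
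\end{equation}

Let $m$ be the common mass of $\sigma_-$ and $\sigma_+$, which we may assume is positive. Add the distribution of $\theta^-_a$ under $\sigma_-$ to that of $\theta^+_b$ under $\sigma_+$. Let $\theta_0$ be a median of the sum, and let $e$ be the unit vector with this angle. By dividing the mass at $\theta_0$ suitably, we can write
\[
\sigma_\pm=\sigma_\pm^{\rm lo}+\sigma_\pm^{\rm hi},
\]
where the low parts have angles at most $\theta_0$, the high parts have angles at least $\theta_0$, and the two low parts together have mass $m$. Then $\sigma_-^{\rm lo}$ and $\sigma_+^{\rm hi}$ have equal mass, and so do $\sigma_-^{\rm hi}$ and $\sigma_+^{\rm lo}$. Couple each of these two pairs arbitrarily, and leave the common part of $\nu_x$ and $\nu_y$ in place. By \eqref{eq:between}, this coupling satisfies \eqref{eq:disc}.

For a point cloud, sort the points of the symmetric difference by angle and call the first half low. No point is divided, so the coupling can be a bijection.

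Integrating \eqref{eq:disc} gives $W_2^2\leq\ell\ip e{\mu_y-\mu_x}\leq\ell\delta$. Jensen's inequality gives $\delta\le W_2$. Finally, $\norm{x-y}\leq2r+\delta$ gives $\ell\leq4r+\delta$. \qed

\section{Proofs of the Corollaries}

\begin{proof}[Proof of the bounds in Corollary \ref{cor:converse}]
The lower bound is \eqref{eq:lower}. For the upper bound, assume $\norm{\Sigma_x}_2\geq\lambda$. From
\[
\hat\Sigma_x-\hat\Sigma_y=\frac{(\Sigma_x-\Sigma_y)+\left(\norm{\Sigma_y}_2-\norm{\Sigma_x}_2\right)\hat\Sigma_y}{\norm{\Sigma_x}_2}
\]
and Theorem \ref{thm:cov}, we get $\|\hat\Sigma_x-\hat\Sigma_y\|_2\leq8r\delta/\lambda$. The inverses of $\hat\Sigma_x$ and $\hat\Sigma_y$ have spectral norm at most $\kappa$. So the first two terms of $D$ sum to at most
\[
\kappa\,\|\hat\Sigma_x-\hat\Sigma_y\|_F\leq8\sqrt2\,\kappa r\delta/\lambda\leq12\kappa r\delta/\lambda,
\]
and the last two sum to at most $\sqrt{2\kappa}\,\delta$.
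\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cross}]
Let $g_x$ be the eigenvalue gap of $\Sigma_x$, and let $\phi_x$ be the angle of its principal axis. The traceless part of $\Sigma_x$ is
\[
\frac{g_x}2\begin{pmatrix}\cos2\phi_x&\sin2\phi_x\\ \sin2\phi_x&-\cos2\phi_x\end{pmatrix}.
\]
Taking the traceless part of a symmetric $2\times2$ matrix does not increase its spectral norm. Hence
\[
\norm{\Sigma_x-\Sigma_y}_2\geq\tfrac12\left|g_xe^{2i\phi_x}-g_ye^{2i\phi_y}\right|=\tfrac12\sqrt{(g_x-g_y)^2+4g_xg_y\sin^2(\phi_x-\phi_y)}\geq gr^2\sin\theta,
\]
and part 1 follows from Theorem \ref{thm:cov}.

For part 2, both segments have length at most $\epsilon/\sqrt2$ by \eqref{eq:lower}. Choose independent random endpoints $U\in\{\mu_x,\mu_{x'}\}$ and $V\in\{\mu_y,\mu_{y'}\}$ whose expectations are the same point of intersection. Each has total variance at most $\epsilon^2/8$, so $\mathbb E\norm{U-V}^2\leq\epsilon^2/4$. Some endpoint of the first segment is therefore within $\epsilon/2$ of some endpoint of the second, and part 1 applies to this pair.
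\end{proof}

\section{Sharpness in the Plane}\label{app:sharp}

All three examples come from one construction. Let $G$ be a finite subset of the open unit disc. Let $S_-$ and $S_+$ be finite subsets of the unit circle of equal size, and suppose that a unit vector $u$ satisfies $\ip ua<\ip ub$ for all $a\in S_-$ and $b\in S_+$. For $\eta>0$, set
\[
x=-\eta u,\qquad y=\eta u,\qquad X=G\cup\{x,y\}\cup S_-\cup S_+,\qquad k=\#G+\#S_-+2.
\]
On the unit circle, $\norm{z\pm\eta u}^2=1\pm2\eta\ip uz+\eta^2$. So for small $\eta$ we have $R^k(x)=X\setminus S_+$ and $R^k(y)=X\setminus S_-$. We always let $\eta\to0$ first, so that $r\to1$ and $\ell\to2$. Since $\norm{x-y}\to0$, the construction also shows that neither $\mu_x$ nor $\Sigma_x$ has a modulus of continuity in $x$ that is independent of the data.

{\bf Theorem \ref{thm:cov}:} For small $\phi>0$, take $u=(-1,0)$,
\[
S_-=\{(\cos\phi,\pm\sin\phi)\},\qquad S_+=\{(\cos2\phi,\pm\sin2\phi)\},
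\]
and $G\subseteq B_\phi((-1,0))$. Then $\mu_y-\mu_x=\frac2k(\cos2\phi-\cos\phi,0)$. Formula \eqref{eq:vardiff}, which holds for any choice of origin, gives
\[
|(\Sigma_y-\Sigma_x)_{11}|=\delta\,|\cos\phi+\cos2\phi-2\bar\mu_1|.
\]
Letting $\#G\to\infty$ and then $\phi\to0$, we have $\bar\mu_1\to-1$, and the last factor tends to $4$.

{\bf Theorem \ref{thm:match}:} Fix $\phi\in(0,\pi)$, and take $u=(-1,0)$ and $G=\emptyset$. Let $S_-$ consist of $2N$ points within $1/N$ of $(1,0)$, and let $S_+$ have $N$ points within $1/N$ of each of $(\cos\phi,\pm\sin\phi)$. As $N\to\infty$, the measure $\nu_x$ tends to a point mass and $\nu_y$ tends to the uniform measure on two points. Thus $\delta\to1-\cos\phi$, while $W_1^2$ and $W_2^2$ both tend to $2(1-\cos\phi)$. This gives the claim with $t=(1-\cos\phi)/2$.

{\bf Corollary \ref{cor:converse}:} Fix $\kappa>1$ and $\lambda\leq1/4$. Take $S_-=\{(1,0)\}$ and $S_+=\{(0,1)\}$, with $u=(-1,1)/\sqrt2$. Let $\#G\to\infty$, with $G$ concentrating equally at the four points $(\pm\sqrt\lambda,\pm\sqrt{\lambda/\kappa})$. Both covariances tend to $\diag(\lambda,\lambda/\kappa)$, and
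\[
k(\mu_y-\mu_x)=(-1,1),\qquad k(\Sigma_y-\Sigma_x)\to\diag(-1,1).
\]
The top eigenvalue of the limiting covariance is simple, so $k(\norm{\Sigma_y}_2-\norm{\Sigma_x}_2)\to-1$. It follows that $k(\hat\Sigma_y-\hat\Sigma_x)\to\lambda^{-1}\diag(0,1+1/\kappa)$, and therefore
\[
\frac{D(P_x,P_y)}{\delta}\to\sqrt{\kappa+1}+\frac{\kappa+1}{\sqrt2\,\lambda}.
\]
After dilating the cloud to radius $r$ and top eigenvalue $\lambda\le r^2/4$, the limit reads $\sqrt{\kappa+1}+(\kappa+1)r/(\sqrt2\lambda)$. This is at least $\Lambda/17$. \qed

\section{Proof of Theorem \ref{thm:high}}

Throughout, $C$ denotes a constant depending only on $d$.

{\bf Upper Bounds:} Rescale so that $r=1$, and assume $\sigma\neq0$. The product coupling gives $W_2^2-\delta^2\leq\tr\Sigma_x+\tr\Sigma_y$. Hence $E\leq3$ always, and $E\leq6\delta$ when $\alpha<0$, by Lemma \ref{lem:lunes}.

Now let $\alpha=h^2$ with $0\leq h\leq1$. Then $|c_x|,|c_y|\le1$, and both balls lie in $B_2(0)$. We have
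\[
\Sigma_y-\Sigma_x=\int zz^T\,d\sigma-(\mu_y\mu_y^T-\mu_x\mu_x^T),
\]
and the last term has norm at most $4\delta$. Coupling $\sigma_-$ to $\sigma_+$ arbitrarily and fixing the common part gives $W_2^2\leq2\int\norm z^2\,d|\sigma|$. By parts 1 and 2 of Lemma \ref{lem:lunes},
\begin{equation}\label{eq:E}
E\leq3\int\norm z^2\,d|\sigma|+4\delta\leq3h^2\,|\sigma|(\RR^d)+10\delta.
\end{equation}

If $h=0$, this proves part 1. Otherwise, Markov's inequality gives
\[
|\sigma|\left(\{|s|>h\tau\}\right)\leq\frac{\delta}{h\tau}.
\]
Consider a point $z=su+w$ of either lune, with $w\perp u$ and $|s|\leq h\tau$. Since $|2c-s|\leq|c|+|s-c|\leq2$,
\[
\big|\norm w-h\big|\leq\frac{\big|\norm w^2-h^2\big|}h=\frac{|s|\,|2c-s|}h\leq2\tau.
\]
So $z$ is within $3\tau$ of the $(d-2)$-sphere $\{s=0,\ \norm w=h\}$. As $h\leq1$, all such points are covered by $C\tau^{2-d}$ balls of radius $\tau$, each of $|\sigma|$-mass at most $\omega(\tau)$. Therefore
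\[
h^2\,|\sigma|(\RR^d)\leq\frac\delta\tau+C\tau^{2-d}\omega(\tau),
\]
and \eqref{eq:E} gives part 1.

For the bound in part 2, take $\tau=\delta^{1/(\gamma-d+3)}$ when $0<\delta\leq1$. When $\delta=0$, let $\tau\to0$, and when $\delta>1$, use $E\leq3$.

{\bf Lower Bounds:} Let $\gamma\in[d-2,d]$ and $\beta=\gamma-d+2\in[0,2]$. Take $u=e_d$, $x=-u/2$, $y=u/2$ and $r_x=r_y=\sqrt5/2$. The two balls are $\{\norm z^2-1\leq-s\}$ and $\{\norm z^2-1\leq s\}$. Write $z=su+w$ as before. Since $d\geq3$, both $z_1$ and $z_2$ are coordinates of $w$. For small $\eta>0$, define
\begin{align*}
T_+&=\left\{z:\ \eta\leq s\leq2\eta,\ \big|\norm z^2-1\big|\leq\eta/2,\ |z_1|\geq0.9\norm w\right\},\\
T_-&=\left\{z:\ \eta\leq -s\leq2\eta,\ \big|\norm z^2-1\big|\leq\eta/2,\ |z_2|\geq0.9\norm w\right\}.
\end{align*}
The set $T_+$ is interior to the ball about $y$ and disjoint from the ball about $x$, and the reverse holds for $T_-$. The set $T_0=B_{3/5}(0)$ contains $x$ and $y$ and is interior to both balls.

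Let $\rho_\pm$ and $\rho_0$ be the uniform probability measures on these sets. Put
\[
m=\eta^\beta/2,\qquad\rho=(1-m)\rho_0+m\rho_-+m\rho_+,\qquad k=1.
\]
Then $\nu_x=(1-m)\rho_0+m\rho_-$ and $\nu_y=(1-m)\rho_0+m\rho_+$ are neighborhoods of $x$ and $y$.

Polar coordinates in $w$ show that $T_\pm$ has volume at least $\eta^2/C$, and that it meets any ball of radius $t$ in volume at most $C\min\{t^d,\eta^2t^{d-2}\}$. Hence
\[
m\,\rho_\pm(B_t(z))\leq C\min\{\eta^{\beta-2}t^d,\ \eta^\beta t^{d-2}\}\leq Ct^\gamma,
\]
where we use the first bound for $t\leq\eta$ and the second for $t\geq\eta$. Also $\rho_0(B_t(z))\leq Ct^\gamma$ for $t\leq r$. So the pair is $(\gamma,M_d)$-regular for a constant $M_d$ depending only on $d$.

Both neighborhoods are invariant under $w\mapsto-w$, so their means are multiples of $u$, and
\[
\delta\leq4m\eta=2\eta^{1+\beta}.
\]
On $T_\pm$ we have $\norm w^2=1+O(\eta)$. Moreover, $z_1^2\geq0.81\norm w^2$ on $T_+$ and $z_1^2\leq0.19\norm w^2$ on $T_-$. For small $\eta$, it follows that
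\[
\norm{\Sigma_x-\Sigma_y}_2\geq m\int z_1^2\,d(\rho_+-\rho_-)\geq\frac m2=\frac{\eta^\beta}4.
\]
For $\beta>0$, letting $\eta\to0$ rules out every exponent larger than $\beta/(1+\beta)=p$, which completes part 2. For $\beta=0$ we have $\delta\to0$ and $\norm{\Sigma_x-\Sigma_y}_2\geq1/4=r^2/5$. These pairs are $(\gamma,M_d)$-regular for every $\gamma\leq d-2$, which proves part 3. \qed

\end{document}
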